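# PROXIMAL POINT ALGORITHM WITH SMOOTH KERNEL IN INFINITE DIMENSION: ONLY QUADRICS HAVE A UNIFORM RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a strongly convex $C^\infty$ function with Lipschitz gradient on a bounded open convex subset $S$ of a real Hilbert space. We consider the proximal point algorithm with kernel $h$ and constant parameter, for maximal monotone operators with domain in $S$. When $h$ is quadratic, the residual of the $N$-th iterate is $O(N^{-1/2})$, uniformly over all operators.

In infinite dimension, we determine all such kernels for which this rate, or any uniform rate, survives. If the graph of $h$ lies in a quadric, as for $h(x)=\sqrt{1+\|x\|^2}$, the classical rate holds. For every other kernel, the worst-case residual stays above a positive constant for all $N$.

For quadric kernels, in any dimension, we also prove a residual estimate for the algorithm with summable errors and perturbations, and its weak convergence when the parameters are bounded away from zero.

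2020 *Mathematics Subject Classification:* 47H05, 47J25, 90C25, 53A15.

*Key words:* proximal point algorithm, Bregman distance, last-iterate rate, quadric, resonance, variational metric.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T$ a maximal monotone operator on $H$. We are concerned with the inclusion

$$0\in T\bar x. \tag{P}$$

The proximal point algorithm, studied by R. T. Rockafellar [13], computes $x_n=(I+\lambda_nT)^{-1}x_{n-1}$. H. Brézis and P.-L. Lions [4] proved that

$$\operatorname{dist}(0,Tx_N)\le \|x_0-\bar x\|\Big(\sum_{n=1}^N\lambda_n^2\Big)^{-1/2}. \tag{1}$$

This estimate concerns the last iterate and depends neither on $T$ nor on the dimension. For constant parameters, its order is optimal (G. Gu and J. Yang [9]).

One may replace the squared norm by a convex function $h$, called the *kernel*, as in J. Eckstein [8]. The rule becomes

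$$x_n=J^{h,T}_{\lambda_n}x_{n-1},\qquad J^{h,T}_\lambda=(\nabla h+\lambda T)^{-1}\nabla h. \tag{PRh}$$

M. Brohe and P. Tossings [5] took $h$ strongly convex, with Lipschitz and weakly continuous gradient, and allowed errors and perturbations of $T$. They recovered weak convergence and, under regularity assumptions on the operators, analogues of Rockafellar's linear, superlinear and finite convergence theorems. Estimate (1) has no counterpart in their theory. It rests on the decrease of the residuals, and the generalized resolvent need not be nonexpansive.

Later work gives uniform rates for averages of the iterates (A. Nemirovski [11]) and local last-iterate rates under a second-order condition (W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos [1]). In the negative direction, Y. Cai et al. [6] showed that optimistic methods with the entropy and related kernels have no uniform last-iterate rate, using solutions close to the boundary of the domain. S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren [14] constructed well-conditioned kernels for which mirror descent is exponentially sensitive to its starting point.

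Our aim is to decide, for a given smooth and well-conditioned kernel on a bounded open convex set $S$, whether anything like (1) holds. Put

$$R_N(h)=\sup\ \operatorname{dist}(0,Tx_N),$$

where $(x_n)$ follows (PRh) with $\lambda_n=1$, and the supremum is over all $x_0\in S$ and all maximal monotone $T$ with $D(T)\subset S$. When $H$ is infinite-dimensional, we prove the following alternative (Theorem 10):

- if the graph of $h$ lies in a quadric of $H\times\mathbb R$, then $R_N(h)=O(N^{-1/2})$;
- otherwise, $\inf_N R_N(h)>0$.

Thus some nonquadratic kernels keep the classical rate, they form an explicit family, and no intermediate rate occurs. To our knowledge, both halves are new.

Several tools come from elsewhere. The description of quadrics by their cubic form is the Maschke–Pick–Berwald theorem of affine geometry, in the form given by K. Nomizu and T. Sasaki [12]; we include a proof valid in Hilbert space. We use V. Milman's theorem on Lipschitz functions on spheres [10]. The Hamiltonian nature of mirror flows for skew operators is known, see J. Bailey and G. Piliouras [2]. Moving energy to high frequencies along a chain of resonant heteroclinic orbits is an idea of J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao [7].

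Section 2 presents quadric kernels and their resolvents. Section 3 establishes the alternative, and Section 4 treats the perturbed algorithm. The most technical proof is outlined in Section 3 and given in full in the appendix.

## 2. Pseudo-metric and resolvent operator with quadric kernel

**Convention.** *The space $H$ has dimension at least $2$, the set $S\subset H$ is nonempty, bounded, open and convex, and $h:S\to\mathbb R$ is $C^\infty$ in the sense of Fréchet, with*

$$\alpha I\le\nabla^2h(x)\le MI,\quad\forall x\in S,$$

*for some $0<\alpha\le M$. An operator is* admissible *if it is maximal monotone with domain contained in $S$.*

An admissible operator has bounded domain, so it has a zero [3, Corollary 2.2].

### 2.1. Quadric kernels

The pseudo-metric $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies

$$\frac\alpha2\|x-y\|^2\le D_h(x,y)\le\frac M2\|x-y\|^2. \tag{2}$$

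**Definition 1.** *The kernel $h$ is a* quadric kernel *if there are a real number $a$ and a continuous affine function $\ell$, not both zero, such that $q=\frac a2h^2+\ell h$ coincides on $S$ with a continuous polynomial of degree at most $2$.*

**Proposition 2.** *The following assertions are equivalent:*

(i) *$h$ is a quadric kernel;*

(ii) *there is a function $w>0$ on $S$ such that*

$$w(x)D_h(y,x)=w(y)D_h(x,y),\quad\forall x,y\in S; \tag{3}$$

(iii) *for every $x\in S$ there is a linear form $\phi_x$ such that $h'''(x)[v,v,v]=3\phi_x(v)\,h''(x)[v,v]$ for all $v\in H$.*

*In this case one can take $w=\pm(ah+\ell)$ and $\phi=-w'/w$.*

Proof. (i) ⇒ (ii). The function $w=ah+\ell$ is not identically zero, because $h$ is not affine. Expanding $q(y)-q(x)-q'(x)[y-x]$ gives

$$w(x)D_h(y,x)=\tfrac12q''[y-x,y-x]-\tfrac a2\big(h(y)-h(x)\big)^2-\big(\ell(y)-\ell(x)\big)\big(h(y)-h(x)\big).$$

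The right side is symmetric in $x$ and $y$. This proves (3), which forces $w$ to have a constant nonzero sign.

(ii) ⇒ (iii). By (3), $w$ is smooth. Put $y=x+tv$ in (3) and compare the terms in $t^3$. We get $w\,h'''[v,v,v]+3w'[v]\,h''[v,v]=0$.

(iii) ⇒ (i). By polarization,

$$h'''[v,v,z]=2\phi(v)h''[v,z]+\phi(z)h''[v,v].$$

Fixing $v\ne0$, we see from this formula and (iii) that $x\mapsto\phi_x\in H^*$ is smooth. Let $B(v,z)=\partial_z\phi(v)-\phi(v)\phi(z)$, and let $v,z$ be orthonormal for $h''(x)$. Differentiating $h'''[v,v,v]$ along $z$ and $h'''[v,v,z]$ along $v$, we obtain

$$3\partial_z\phi(v)+3\phi(v)\phi(z)=\partial_v\phi(z)+5\phi(v)\phi(z),$$

that is, $3B(v,z)=B(z,v)$. Exchanging $v$ and $z$ shows that $B$ vanishes on orthogonal pairs. Hence $B$ is a scalar multiple of $h''$ at each point.

In particular $\phi$ is a closed form, so $\phi=-w'/w$ for a smooth $w>0$. Then $w''=-wB=a\,h''$ for a smooth function $a$. The symmetry of $w'''$ gives $\partial_za\;h''[v,v]=\partial_va\;h''[v,z]$. Choosing $v\neq0$ orthogonal to $z$, we find that $a$ is constant. So $\ell=w-ah$ is affine. Finally, along every line,

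$$\big(\tfrac a2h^2+\ell h\big)'''=wh'''+3w'h''=0.\qquad\square$$

**Remark 3.** Up to an affine term, a quadric kernel is either $\pm$ the square root of a polynomial of degree at most $2$, or the quotient of such a polynomial by an affine function. Examples are $\sqrt{1+\|x\|^2}$ on any ball, and the Hellinger kernel $-\sqrt{1-\|x\|^2}$ on a centred ball of radius less than $1$. The kernels $-\log(1-\|x\|^2)$ and $\frac12\|x\|^2+\varepsilon\|x\|^4$, $\varepsilon>0$, are not quadric.

For a quadric kernel, we scale $(a,\ell)$ so that $w=ah+\ell$ has infimum $1$. By (2) and (3), $w\le M/\alpha$. Since $S$ is bounded, $\nabla w$ is bounded, and then so is $h'''$ by (iii). In statements on quadric kernels, $C$ denotes constants depending only on $\alpha$, $M$, $\operatorname{diam}S$, $|a|$ and $\sup\|\nabla w\|$, unless otherwise stated. They do not depend on the dimension.

### 2.2. Resolvent operator

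The following facts hold for every kernel; compare [5, Section 2].

**Proposition 4.** *Let $T$ be admissible and $\lambda>0$. Then $J=J^{h,T}_\lambda$ is a single-valued $M/\alpha$-Lipschitz mapping of $S$ into itself. If $0\in T\bar x$, then*

$$D_h(\bar x,Jx)+D_h(Jx,x)\le D_h(\bar x,x),\quad\forall x\in S. \tag{4}$$

Proof. Extend $\nabla h$ continuously to $\overline S$. The point $Jx$ is the unique fixed point of the contraction

$$y\mapsto\Big(I+\frac\lambda MT\Big)^{-1}\Big(y-\frac{\nabla h(y)-\nabla h(x)}M\Big),$$

which maps $\overline S$ into $D(T)$. Monotonicity gives $\alpha\|Jx-Jx'\|\le\|\nabla h(x)-\nabla h(x')\|$. The difference between the two sides of (4) is $\langle\nabla h(x)-\nabla h(Jx),Jx-\bar x\rangle\ge0$. □

For a quadric kernel, write $G_x=\nabla^2h(x)$ and introduce the norms

$$|\xi|_x^2=w(x)^{-3}\langle G_x^{-1}\xi,\xi\rangle .$$

They are uniformly equivalent to $\|\cdot\|$, and

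$$\big||\xi|_x-|\xi|_y\big|\le C\|x-y\|\,\|\xi\|. \tag{5}$$

In these norms, the residual can grow only at second order in the length of the step.

**Lemma 5.** *Let $h$ be a quadric kernel and $T$ be admissible. If $\eta\in Tx$, $y=J^{h,T}_\lambda x$ and $\xi=(\nabla h(x)-\nabla h(y))/\lambda$, then*

$$|\xi|_y\le\big(1+C\|x-y\|^2\big)\,|\eta|_x .$$

Proof. We may assume $x\ne y$. Put $v=x-y$, $p=\lambda\xi$ and

$$d=D_h(x,y)/w(x)=D_h(y,x)/w(y).$$

The quantities $d$, $\|p\|^2$ and $\|v\|^2$ are comparable. Differentiating (3) in $x$ gives

$$p-d\,\nabla w(x)=\frac{w(x)}{w(y)}\,G_xv. \tag{6}$$

Moreover $\langle p,v\rangle=(w(x)+w(y))d$ and, since $w=ah+\ell$,

$$\langle\nabla w(x),v\rangle=w(x)-w(y)+a\,w(y)d .$$

Taking the inner product of (6) with $G_x^{-1}(p+d\,\nabla w(x))$ therefore yields

$$|p|_x^2=\frac{2d}{w(x)w(y)}+d^2\Big(\frac a{w(x)^2}+|\nabla w(x)|_x^2\Big).$$

The same formula holds with $x$ and $y$ exchanged, and its first term is symmetric. Hence

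$$|\xi|_y\le(1+C\|v\|^2)|\xi|_x. \tag{7}$$

Let $\vartheta$ be the angle between $p$ and $G_xv$ for the norm $|\cdot|_x$. By (6), $\sin\vartheta\le d\,|\nabla w(x)|_x/|p|_x\le C\|v\|$. From $\langle p,v\rangle\ge\alpha\|v\|^2$ we get $\cos\vartheta\ge(\alpha/M)^{3/2}$. As $\xi\in Ty$, monotonicity gives $\langle\xi,v\rangle\le\langle\eta,v\rangle$. Thus

$$|\xi|_x\le\frac{|\eta|_x}{\cos\vartheta}\le(1+\tan^2\vartheta)|\eta|_x\le(1+C\|v\|^2)|\eta|_x .$$

Combine this with (7), recalling that $\|v\|\le\operatorname{diam}S$. □

## 3. Uniform rates for the proximal point algorithm

We begin with the positive result, which holds in every dimension.

**Theorem 6.** *Let $h$ be a quadric kernel, $T$ be admissible and $0\in T\bar x$. For any positive parameters $\lambda_n$, the sequence generated by* (PRh) *satisfies*

$$\operatorname{dist}(0,Tx_N)\le C\,\|x_0-\bar x\|\Big(\sum_{n=1}^N\lambda_n^2\Big)^{-1/2},\quad\forall N\ge1 .$$

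Proof. Let $\xi_n=(\nabla h(x_{n-1})-\nabla h(x_n))/\lambda_n\in Tx_n$. By (2) and (4),

$$\sum_{n\ge1}\|x_n-x_{n-1}\|^2\le\frac M\alpha\|x_0-\bar x\|^2 .$$

The product of the factors in Lemma 5 is therefore bounded, so $\|\xi_N\|\le C\|\xi_n\|$ for $1\le n\le N$. Consequently

$$\|\xi_N\|^2\sum_{n=1}^N\lambda_n^2\le C\sum_{n=1}^N\|\lambda_n\xi_n\|^2\le C\|x_0-\bar x\|^2.\qquad\square$$

For the converse, we work with the conjugate of $h$ and the variables $u_n=\nabla h(x_n)$. We first treat a model which is invariant under the rotations about an axis. Let $\Pi=[-\frac12,\frac12]\times[\frac14,1]$.

**Proposition 7.** *Let $\kappa>0$ and $\varphi\in\mathbb R$. For small $r>0$, let $\Phi=\Phi_r$ satisfy*

$$\Phi(p,s)=s+r(2\varphi ps-\kappa p^3)+O(r^2)\quad\text{in }C^7(\Pi). \tag{8}$$

*Let $e$ be a unit vector of $\ell^2$ and $\Psi(u)=\Phi(\langle e,u\rangle,\frac12\|u\|^2)$. If $r$ is small enough, there is a sequence $(u_n)_{n\le0}$ in the interior of the domain of $\Psi$ such that*

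$$\big\langle(u_{n-1}-u_n)-(u_{k-1}-u_k),\ \nabla\Psi(u_n)-\nabla\Psi(u_k)\big\rangle>0,\quad\forall n\ne k. \tag{9}$$

In other words, the model has a bounded nonconstant orbit with an infinite past. The complete proof is in the appendix. Its idea is as follows.

For a skew linear operator, the algorithm with small steps follows a Hamiltonian flow. The term $\kappa p^3$ couples three rotations with frequencies in the ratio $1:2:3$, and an explicit orbit carries all the energy from the second to the third. This multiplies the speed by $3/2$. We chain infinitely many such transfers. A damping term, with small total effect, provides enough strict monotonicity to absorb all the errors.

Every nonquadric kernel contains this model approximately.

**Lemma 8.** *Let $H$ be infinite-dimensional. Let $f$ be $C^\infty$ near $0$, with*

$$f(u)=\tfrac12\|u\|^2+\Gamma(u)+O(\|u\|^4),$$

*where the cubic form $\Gamma$ is not the product of $\|u\|^2$ and a linear form. Then there is a family $\Phi_r$ satisfying* (8)*, with $\kappa>0$, which has the following property. For every small $r$ and every finite-dimensional subspace $E\subset\ell^2$ containing $e$, there are linear isometries $I_k:E\to H$ such that $r^{-2}f(rI_k\,\cdot)\to\Psi$ in $C^1$ on the part of the domain of $\Psi$ lying in $E$.*

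Proof. The function $\Gamma(u)/\|u\|^2$ fails to be linear on some plane $V\subset H$. Choose $\varrho>0$ such that the derivatives of $f$ of order at most $8$ are bounded on the ball of radius $2\varrho$.

Milman's theorem [10, Chapter 2] states that, for all $k$ and $\varepsilon>0$, there is $n$ with the following property: every $1$-Lipschitz function on the unit sphere of a Euclidean space of dimension at least $n$ oscillates by at most $\varepsilon$ on the unit sphere of some $k$-dimensional subspace. By iteration, the same holds for any fixed finite number of Lipschitz functions at once.

Apply this in $V^\perp$ to the functions $z\mapsto f(v+tz)$, where $(v,t)$ runs through a fine finite net of $\{v\in V:\|v\|\le\varrho\}\times[0,\varrho]$. We obtain linear isometries $\iota_k:\mathbb R^k\to V^\perp$ such that

$$|f(v+\iota_kz)-f(v+\iota_kz')|\le1/k\quad\text{if }\|v\|\le\varrho,\ \|z\|=\|z'\|\le\varrho .$$

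Use Ascoli's theorem and a diagonal extraction. Along a subsequence, for every $d$, the functions $f(v+\iota_kz)$, $z\in\mathbb R^d$, converge in $C^7$. The limit is $F(v,\|z\|)$, where $F(v,t)$ is the limit for $d=1$. The function $F$ is $C^7$ and even in $t$, so its Taylor polynomial of order $3$ is

$$\tfrac12(\|v\|^2+t^2)+\Gamma(v)+\psi(v)t^2$$

for some linear form $\psi$ on $V$.

The odd function $\psi(v)\|v\|^2-\Gamma(v)$ does not vanish identically on $V$. Choose a unit vector $v_0\in V$ where it takes a value $\kappa>0$, and set

$$\varphi=\psi(v_0),\qquad\Phi_r(p,s)=r^{-2}F\big(rpv_0,\ r\sqrt{2s-p^2}\big).$$

Since $2s-p^2\ge\frac14$ on $\Pi$, Taylor's formula gives (8). Finally, write $E=\mathbb Re\oplus\mathbb R^d$ orthogonally and take $I_k(pe+z)=pv_0+\iota_kz$. □

**Theorem 9.** *Let $H$ be infinite-dimensional and assume that $h$ is not a quadric kernel. There is $c>0$ such that, for every $N\ge1$, some admissible $T$ and some $x_0\in S$ generate by* (PRh)*, with $\lambda_n=1$, a sequence satisfying*

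$$\operatorname{dist}(0,Tx_N)\ge c\quad\text{and}\quad\|x_{N+1}-x_N\|\ge c .$$

Proof. Condition (iii) of Proposition 2 fails at some point, which we take as the origin. Subtracting an affine function, we may assume $h(0)=0$ and $\nabla h(0)=0$. Let $G=\nabla^2h(0)$. Passing to the equivalent inner product $\langle G\cdot,\cdot\rangle$ replaces $\nabla h$ and $T$ by $G^{-1}\nabla h$ and $G^{-1}T$, and leaves the iterates unchanged. So we may also assume $\nabla^2h(0)=I$.

Near $0$, the mapping $\nabla h$ is a diffeomorphism whose inverse is the gradient of the conjugate function $f$. This $f$ satisfies the assumptions of Lemma 8, with $\Gamma(u)=-\frac16h'''(0)[u,u,u]$.

Let $B\subset S$ be a closed ball centred at $0$. Fix $r$ so small that Lemma 8 and Proposition 7 apply, and that $\nabla f$ maps the ball of radius $2r$ into the interior of $B$. Fix a sequence $(u_n)_{n\le0}$ satisfying (9). In particular $u_0\ne u_{-1}$.

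Given $N$, let $E$ be spanned by $e,u_{-N-1},\dots,u_0$, and put

$$x_n=\nabla f(rI_ku_{n-N-1}),\qquad0\le n\le N+1 .$$

Only finitely many of the strict inequalities (9) are involved. By Lemma 8, for $k$ large, the pairs

$$\big(x_n,\ \nabla h(x_{n-1})-\nabla h(x_n)\big),\qquad1\le n\le N+1, \tag{10}$$

form a monotone set. Extend it to a maximal monotone operator, add the normal cone of $B$, and call the sum $T$. It is maximal monotone by [3, Corollary 2.7], so it is admissible, and its graph contains the pairs (10). Thus $x_n=J^{h,T}_1x_{n-1}$ for $1\le n\le N+1$.

We have $\|x_{N+1}-x_N\|\ge r\|u_0-u_{-1}\|/M$, a positive bound independent of $N$. Finally, for $\eta\in Tx_N$, monotonicity gives

$$\langle\eta,x_N-x_{N+1}\rangle\ge\langle\nabla h(x_N)-\nabla h(x_{N+1}),x_N-x_{N+1}\rangle,$$

so that $\|\eta\|\ge\alpha\|x_{N+1}-x_N\|$. □

Proposition 2 and Theorems 6 and 9 together give the main result.

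**Theorem 10.** *Let $H$ be infinite-dimensional and let $h$ satisfy the Convention. The following assertions are equivalent:*

(a) $\inf_NR_N(h)=0$;

(b) $R_N(h)=O(N^{-1/2})$;

(c) *$h$ is a quadric kernel;*

(d) *$D_h(x,y)/w(x)$ is symmetric in $(x,y)$ for some function $w>0$.*

Under the weak continuity assumed in [5], the answer is more restrictive.

**Corollary 11.** *In Theorem* 10*, assume also that $\nabla h$ is weakly sequentially continuous. Then $\inf_NR_N(h)=0$ if and only if $h$ is a polynomial of degree $2$.*

Proof. It suffices to show that such a kernel, if quadric, is a polynomial of degree $2$. We have $\nabla q=h\nabla w+\ell\,\nabla h$, and the mappings $\nabla q$, $\nabla w$, $\nabla h$ are weakly sequentially continuous. Let $x\in S$ and $x_n=x+tv_n$, with $(v_n)$ orthonormal and $t>0$ small. Along a subsequence, $h(x_n)\to h(x)+d$, where $d\ge\alpha t^2/2$. Passing to the weak limit gives $d\,\nabla w(x)=0$. So $w$ is constant, and $h'''=0$ by Proposition 2. □

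**Remark 12.** Theorem 9 is a worst-case statement. The operator depends on $N$, and for each fixed operator the residual tends to zero by (4).

Suppose that $S$ is a centred ball and that $h$ depends only on $\|x\|$. Then the pairs (10) lie in the span of $x_0,\dots,x_{N+1}$, and $T$ can be built in that subspace. On the unit balls of the spaces $\mathbb R^d$, the kernel $\sqrt{1+\|x\|^2}$ therefore has a rate independent of $d$, while $\frac12\|x\|^2+\varepsilon\|x\|^4$ has none, however small $\varepsilon>0$ may be.

## 4. Perturbed proximal point algorithm with quadric kernel

We now consider the scheme of Brohe and Tossings,

$$x_n\in S,\qquad x_n=J^{h,T^n}_{\lambda_n}x_{n-1}+e_n, \tag{PPRh}$$

and their variational metric, taken over the whole bounded set $S$:

$$\delta^h_\lambda(T^n,T)=\sup_{x\in S}\big\|J^{h,T^n}_\lambda x-J^{h,T}_\lambda x\big\|.$$

No weak continuity of $\nabla h$ is required below.

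**Theorem 13.** *Assume that*

(i) *$h$ is a quadric kernel, the operators $T$ and $T^n$ are admissible, and $0\in T\bar x$,*

(ii) *the numbers $\varepsilon_n=\|e_n\|+\delta^h_{\lambda_n}(T^n,T)$ have a finite sum $\varepsilon$.*

*Let $(x_n)$ be generated by* (PPRh)*. Then there are points $y_n$, with $\|y_n-x_n\|\le\varepsilon_n$, such that for $1\le m\le N$*

$$\operatorname{dist}(0,Ty_N)\le C\left[\big(\|x_0-\bar x\|+\varepsilon\big)\Big(\sum_{n=m}^N\lambda_n^2\Big)^{-1/2}+\sum_{n=m}^{N-1}\frac{\varepsilon_n}{\lambda_{n+1}}\right],$$

*where $C$ also depends on an upper bound for $\varepsilon$. If $\inf\lambda_n>0$, then $(x_n)$ converges weakly to a solution of* (P).

Proof. Put $y_n=J^{h,T}_{\lambda_n}x_{n-1}$, $\xi_n=(\nabla h(x_{n-1})-\nabla h(y_n))/\lambda_n\in Ty_n$ and $R=\|x_0-\bar x\|+\varepsilon$. Clearly $\|y_n-x_n\|\le\varepsilon_n$.

$\boxed1$ *The steps are square summable.*

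The function $D_h(\bar x,\cdot)$ has gradient $G_x(x-\bar x)$, so its square root is Lipschitz by (2). By (4), the numbers $d_n=D_h(\bar x,x_n)^{1/2}$ satisfy $d_n\le d_{n-1}+C\varepsilon_n$. Hence they converge and are bounded by $CR$. Using (4) again,

$$D_h(y_n,x_{n-1})\le d_{n-1}^2-d_n^2+CR\varepsilon_n .$$

Therefore $\sum\|y_n-x_{n-1}\|^2\le CR^2$ and $\sum\lambda_n^2\|\xi_n\|^2\le CR^2$.

$\boxed2$ *The residual estimate holds.*

Let $y_n'=J^{h,T}_{\lambda_{n+1}}y_n$ and $\xi_n'=(\nabla h(y_n)-\nabla h(y_n'))/\lambda_{n+1}$. Proposition 4 gives

$$\|y_n'-y_{n+1}\|\le C\varepsilon_n,\qquad\|\xi_n'-\xi_{n+1}\|\le C\varepsilon_n/\lambda_{n+1}.$$

Also $\|\xi_n'\|\le C/\lambda_{n+1}$. Lemma 5 and (5) now yield

$$|\xi_{n+1}|_{y_{n+1}}\le\big(1+C\|y_n'-y_n\|^2\big)|\xi_n|_{y_n}+C\varepsilon_n/\lambda_{n+1},$$

where $\sum\|y_n'-y_n\|^2\le CR^2$. By $\boxed1$, some $k\in[m,N]$ satisfies $\|\xi_k\|\le CR(\sum_{n=m}^N\lambda_n^2)^{-1/2}$. It remains to iterate the last inequality from $k$ to $N$.

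$\boxed3$ *The sequence converges weakly if $\inf\lambda_n>0$.*

In this case $\xi_n\to0$, so every weak cluster point $z$ of $(x_n)$ is a zero of $T$. By $\boxed1$ and (3), the limit

$$l(z)=\lim\frac{D_h(z,x_n)}{w(z)}=\lim\frac{D_h(x_n,z)}{w(x_n)}$$

exists. Let $z'\ne z$ be another cluster point. Along a subsequence converging weakly to $z$,

$$D_h(x_n,z')-D_h(x_n,z)\to D_h(z,z')>0 .$$

Since $w$ is bounded, $l(z')>l(z)$. Exchanging $z$ and $z'$ gives a contradiction. □

## A. Appendix

**Proof of Proposition 7.** We first take $r$ small, and then a parameter $\delta_0\le r$ small in terms of $r$. The constants $C$ are independent of $r$, of $\delta_0$ and of the index $j$ below.

$\boxed1$ *Frequencies and coordinates.*

Put $\delta_j=\delta_0(2/3)^{j/8}$ and $\omega_j=\delta_j^8$, so that $3\omega_j=2\omega_{j-1}$. For $j\ge1$, the *$j$-th triple* is $\{\omega_j,2\omega_j,3\omega_j\}$. Consecutive triples share one element, and other pairs of triples are disjoint. Let $\Sigma$ be their union. For $\nu\in\Sigma$, the ratio $\nu/\omega_j$ belongs to

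$$\{(3/2)^k,\ 2(3/2)^k:\ k\in\mathbb Z\}. \tag{11}$$

This set has no accumulation point in $]0,+\infty[$, and its only integers are $1,2,3$.

Regard $\mathcal Z=\ell^2(\Sigma;\mathbb C)$ as a real Hilbert space. The operator $(AZ)_\nu=i\nu Z_\nu$ is bounded and skew. Define $\gamma\in\mathcal Z$ by

$$\gamma_\nu=ig_\nu,\qquad g_{2\omega_j}=\delta_j^2\ \ (j\ge0),\qquad g_{\omega_j}=-4\delta_{j-1}^2\ \ (j\ge1).$$

For small $\delta_0$ we have $\|\gamma\|^2\le\frac12$. We identify $\ell^2$ isometrically with $\mathbb Ro\oplus\mathcal Z$, where $o$ is a unit vector, in such a way that

$$e=\gamma_0o+\gamma,\qquad\gamma_0=(1-\|\gamma\|^2)^{1/2}.$$

Let $\mathcal Z_j$ be the subspace of vectors supported by the five frequencies of the triples $j$ and $j+1$.

$\boxed2$ *The gradient of $\Psi$ near a family of spheres.*

Put $\theta=-\Phi_p/\Phi_s$, so that $\nabla\Psi(u)=\Phi_s\,(u-\theta e)$. By (8),

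$$\theta=r(3\kappa p^2-2\varphi s)+O(r^2)\ \text{ in }C^6,\qquad\theta_p+\theta\theta_s=6r\kappa p+O(r^2)\ \text{ in }C^5 .$$

After division by $r$, the implicit function theorem solves $\theta_p+\theta\theta_s=0$ as $p=P(s)$, with $P=O(r)$ in $C^5$. For $s\in[\frac13,\frac34]$, set

$$b=\theta(P,s),\qquad b_0=\frac{P-b}{\gamma_0},\qquad\rho=(2s-2bP+b^2-b_0^2)^{1/2}.$$

Since $\rho=\sqrt{2s}+O(r^2)$ in $C^5$, we may regard $s,P,b,b_0$ as functions of $\rho\in[1,\frac{11}{10}]$. By the choice of $P$, the function $\tau\mapsto\theta(P+\tau,s+b\tau)$ has zero derivative at $0$. Thus, for small $\tau$ and $\epsilon$,

$$\theta(P+\tau,s+b\tau+\epsilon)=b+K\tau^2+\tau^3R_1+\epsilon R_2 .$$

Here $K=K(\rho)=3\kappa r+O(r^2)$ is positive, the functions $b,b_0,K$ are $O(r)$ in $C^2$, and $R_1,R_2$ are bounded in $C^1$ as functions of $(\rho,\tau,\epsilon)$.

Let $u=be+b_0o+\zeta$ with $\zeta\in\mathcal Z$, and take $\tau=\langle\gamma,\zeta\rangle$ and $\epsilon=\frac12(\|\zeta\|^2-\rho^2)$. Then $\langle e,u\rangle=P+\tau$ and $\frac12\|u\|^2=s+b\tau+\epsilon$. Consequently

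$$\nabla\Psi(u)=\chi\,\big(\zeta+b_0o-(K\tau^2+\tau^3R_1+\epsilon R_2)\,e\big),\qquad\chi=\Phi_s\big(\langle e,u\rangle,\tfrac12\|u\|^2\big). \tag{12}$$

$\boxed3$ *Resonant and nonresonant terms.*

For finitely supported $Z\in\mathcal Z$, consider the finite Fourier expansion

$$\langle\gamma,\exp(tA)Z\rangle^2=\sum_\mu Q_\mu(Z)\exp(i\mu t).$$

The $Q_\mu$ are complex-valued quadratic forms over $\mathbb R$, and $DQ_\mu(Z)[AZ]=i\mu Q_\mu(Z)$. Define

$$\mathcal N(Z)_\nu=\nu g_\nu Q_\nu(Z),\qquad Y(Z)_\nu=ig_\nu\sum_{\mu\ne\nu}\frac\nu{\nu-\mu}\,Q_\mu(Z).$$

Comparing components, we find

$$DY(Z)[AZ]+\mathcal N(Z)=A\big(Y(Z)-\langle\gamma,Z\rangle^2\gamma\big). \tag{13}$$

On $\mathcal Z_j$, only frequencies $\mu\in\frac13\omega_j\mathbb Z$ with $|\mu|\le6\omega_j$ occur. By (11), the factors $\nu/(\nu-\mu)$ are then bounded by an absolute constant. Hence the following polynomial maps have norm at most $C\delta_j^k$ on $\mathcal Z_j$:

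| map | $\langle\gamma,Z\rangle$ | $Y(Z)$ | $\langle Z,Y(Z)\rangle$ | $AZ$ | $\langle\gamma,AZ\rangle$ | $\mathcal N(Z)$ |
|---|---|---|---|---|---|---|
| $k$ | 2 | 4 | 6 | 8 | 10 | 14 |

Suppose now that $Z$ is supported by the $j$-th triple, with

$$Z_{l\omega_j}=\rho\,\beta_l\exp(il\omega_j\sigma),\qquad\beta_l\in\mathbb R,\quad l=1,2,3. \tag{14}$$

In $(\sum_{l=1}^3a_l\sin lt)^2$, the coefficients of $\exp(it)$, $\exp(2it)$, $\exp(3it)$ are respectively

$$\tfrac12(a_1a_2+a_2a_3),\qquad-\tfrac14a_1^2+\tfrac12a_1a_3,\qquad-\tfrac12a_1a_2 .$$

The frequencies $4\omega_j,5\omega_j,6\omega_j$ are not in $\Sigma$. Taking $a_l=\rho g_{l\omega_j}\beta_l$, we see that $\mathcal N(Z)$ is supported by the same triple, and

$$\mathcal N(Z)_{l\omega_j}=2\rho^2\delta_j^{10}\delta_{j-1}^4\,\mathcal V_l(\beta)\exp(il\omega_j\sigma), \tag{15}$$

where

$$\mathcal V(\beta)=\big(4\beta_1\beta_2-\beta_2\beta_3,\ -4\beta_1^2-2\beta_1\beta_3,\ 3\beta_1\beta_2\big).$$

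The curve

$$\beta(y)=\Big(\frac{y-y^3}2,\ (1-y^2)\sqrt{1-\frac{y^2}2},\ \frac{3y-y^3}2\Big),\qquad0\le y\le1,$$

lies on the unit sphere and joins $(0,1,0)$ to $(0,0,1)$. It satisfies

$$\mathcal V(\beta(y))=v(y)\frac{d\beta}{dy},\qquad v(y)=y\beta_2(y). \tag{16}$$

The first and third components of (16) are checked directly. The second follows from $\langle\mathcal V(\beta),\beta\rangle=0$.

$\boxed4$ *The chain of transfers.*

The function $v$ is positive on $]0,1[$ and vanishes at $0$ and $1$, with slopes $1$ and $-\sqrt2$. The solution of $dy/d\varsigma=v(y)$, $y(0)=\frac12$, is therefore within $C\exp(-|\varsigma|)$ of its limits $0$ and $1$ as $\varsigma\to\mp\infty$.

Let $L_j=31\log(1/\delta_j)$. Cutting off the two tails on intervals of length $1$, we obtain a smooth $y_j:[-L_j,L_j]\to[0,1]$, equal to $0$ near $-L_j$ and to $1$ near $L_j$. The defect $dy_j/d\varsigma-v(y_j)$ and its derivative are bounded by $C\delta_j^{31}$.

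We build a curve $Z(\sigma)$, $\sigma\le0$, backwards from $\rho(0)=1$. A prime now denotes $d/d\sigma$. Stage $1$ ends at $\sigma=0$, and stage $j+1$ ends when stage $j$ begins. During stage $j$, the variable $\varsigma$ runs from $-L_j$ to $L_j$, the vector $Z$ is given by (14) with $\beta=\beta(y_j(\varsigma))$, and

$$\varsigma'=2K(\rho)\rho\,\delta_j^{10}\delta_{j-1}^4,\qquad\rho'=-m\rho,\qquad m=\delta_j^{15}\exp(\Lambda\beta_3^2),\qquad\Lambda=\tfrac{15}8\log\tfrac32 .$$

As long as $\rho\in[1,\frac{11}{10}]$, stage $j$ has length comparable to $L_j/(r\delta_j^{14})$. So it changes $\log\rho$ by at most $C\delta_jL_j/r$. For $\delta_0$ small, the sum of these changes is less than $\log\frac{11}{10}$. Hence the construction covers $]-\infty,0]$, with $\|Z\|=\rho\in[1,\frac{11}{10}]$.

Near the junction of stages $j+1$ and $j$, only the frequency $2\omega_j$ is present, and $m=\delta_j^{15}$. So the pieces fit together smoothly. By (15) and (16),

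$$Z'=AZ+K\mathcal N(Z)-mZ+\eta,\qquad\|\eta\|+\|\eta'\|\le C\delta_j^{31}\ \text{ in stage }j. \tag{17}$$

On stages $j$ and $j+1$ together, $m$ is given by the single formula

$$m=\delta_j^{15}\exp\big(\Lambda\langle E_j\hat Z,\hat Z\rangle\big),\qquad\hat Z=Z/\rho. \tag{18}$$

Here $E_j$ is diagonal on $\mathcal Z_j$, with entries $-1$ at $\omega_{j+1}$ and $2\omega_{j+1}$, $0$ at $\omega_j$ and $2\omega_j$, and $1$ at $3\omega_j$.

$\boxed5$ *A notation for the errors.*

For a function $\psi$ of $\sigma$ and $k\ge0$, write $\psi=\mathcal O(\delta^k)$ if

$$\|\psi(\sigma)\|\le C\delta_j^k\quad\text{and}\quad\|\psi(\sigma)-\psi(\tilde\sigma)\|\le C\delta_j^k\,\|Z(\sigma)-Z(\tilde\sigma)\|$$

whenever $\sigma$ is in stage $j$ and $\tilde\sigma\le\sigma$. Write $\psi=\mathcal O(r\delta^k)$ if $\psi/r=\mathcal O(\delta^k)$. Exponents add under products, and a bounded Lipschitz function of $\mathcal O(1)$ quantities is $\mathcal O(1)$.

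The second inequality needs checking only when $\tilde\sigma$ is in stage $j$ or $j+1$, so that both vectors $Z$ lie in $\mathcal Z_j$. Otherwise they are orthogonal, their distance exceeds $1$, and the first inequality suffices. In particular, each map in the table is $\mathcal O(\delta^k)$ along the curve. Likewise $m=\mathcal O(\delta^{15})$, by (18).

On stages $j$ and $j+1$, the damping gives

$$\|Z(\sigma)-Z(\tilde\sigma)\|\ge\rho(\tilde\sigma)-\rho(\sigma)\ge\delta_{j+1}^{15}(\sigma-\tilde\sigma).$$

So $Z$ is injective, and (17) implies

$$\eta=\mathcal O(\delta^{16}),\qquad Z'-AZ=\mathcal O(\delta^{14}),\qquad Z'=\mathcal O(\delta^8). \tag{19}$$

$\boxed6$ *The orbit.*

Define

$$\zeta=Z+KY(Z),\qquad u=be+b_0o+\zeta,\qquad X=\nabla\Psi(u),\qquad W=\zeta-K\langle\gamma,Z\rangle^2\gamma .$$

Since $u=Z+\mathcal O(r)$ and $\langle e,Z\rangle=\mathcal O(\delta^2)$, the point $u$ stays in the interior of the domain of $\Psi$. By (8),

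$$\chi=1+\mathcal O(r),\qquad X=Z+\mathcal O(r). \tag{20}$$

The table gives $\tau=\langle\gamma,Z\rangle+\mathcal O(\delta^4)=\mathcal O(\delta^2)$ and $\epsilon=\mathcal O(\delta^6)$. By (12), the projection of $X$ on $\mathcal Z$ is therefore

$$\chi W+\psi\gamma,\quad\text{with a real function }\psi=\mathcal O(\delta^6). \tag{21}$$

By (13),

$$AW=AZ+K\big(DY(Z)[AZ]+\mathcal N(Z)\big), \tag{22}$$

and the quadratic map in parentheses has norm at most $C\delta_j^{12}$ on $\mathcal Z_j$. Hence $AW=\mathcal O(\delta^8)$ and $\langle\gamma,AW\rangle=\mathcal O(\delta^{10})$. From (17), (19) and (22),

$$\zeta'=AW-mZ+\eta+K\,DY(Z)[Z'-AZ]-m\rho\frac{dK}{d\rho}Y(Z)=AW-mZ+\mathcal O(\delta^{16}).$$

Also $(be+b_0o)'=\mathcal O(r\delta^{15})$.

Introduce the time $t\le0$ by $d\sigma/dt=\chi$, with $t=0$ at $\sigma=0$, and denote $d/dt$ by a dot. Using (20) and $\delta_0\le r$, we obtain

$$\dot u=B+\mathcal O(r\delta^{15}),\qquad B=\chi AW-mZ .$$

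Moreover $\dot B=\mathcal O(\delta^{16})$. Indeed $u'=\mathcal O(\delta^8)$ gives $\chi'=\mathcal O(\delta^8)$, while (18), (19) and (22) give $(mZ)'=\mathcal O(\delta^{23})$ and $(AW)'=\mathcal O(\delta^{16})$.

Since $\dot Z=\mathcal O(1)$, Gronwall's lemma yields

$$\|Z(t-\vartheta)-Z(\tilde t-\vartheta)\|\le C\|Z(t)-Z(\tilde t)\|,\qquad0\le\vartheta\le1 .$$

Earlier stages have smaller $\delta_j$, so the shifts $t\mapsto t-\vartheta$ preserve all the classes $\mathcal O$, uniformly in $\vartheta$. As

$$\int_0^1B(t-\vartheta)\,d\vartheta=B(t)-\int_0^1(1-\vartheta)\dot B(t-\vartheta)\,d\vartheta,$$

we conclude that

$$u(t-1)-u(t)=-\chi AW+mZ+\mathcal O(r\delta^{15}). \tag{23}$$

$\boxed7$ *Strict monotonicity.*

Let $\tilde t<t$, with $t$ in stage $j$. Denote by $\Delta$ the difference between the values at $t$ and $\tilde t$, and by a bar their mean.

Since $A$ is skew and takes its values in $\mathcal Z$, (21) gives

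$$\big|\langle\Delta(\chi AW),\Delta X\rangle\big|=\big|\Delta\big(\chi\langle\gamma,AW\rangle\big)\,\Delta\psi\big|\le C\delta_j^{16}\|\Delta Z\|^2. \tag{24}$$

We claim that

$$\langle\Delta(mZ),\Delta Z\rangle\ge\tfrac1{20}\delta_j^{15}\|\Delta Z\|^2. \tag{25}$$

If $\tilde t$ precedes stage $j+1$, the two vectors $Z$ are orthogonal. The left side is then at least $m(t)\ge\delta_j^{15}$, while $\|\Delta Z\|^2\le3$.

Otherwise, use the identity

$$\langle\Delta(mZ),\Delta Z\rangle=\bar m\|\Delta Z\|^2+\bar\rho\,\Delta m\,\Delta\rho .$$

By (18), $|\Delta m|\le\bar m|\Delta\log m|\le2\Lambda\bar m\|\Delta\hat Z\|$. Furthermore

$$\|\Delta Z\|^2=(\Delta\rho)^2+\rho(t)\rho(\tilde t)\|\Delta\hat Z\|^2\ge2|\Delta\rho|\,\|\Delta\hat Z\|.$$

Thus $|\bar\rho\,\Delta m\,\Delta\rho|\le\frac{11}{10}\Lambda\bar m\|\Delta Z\|^2$. Since $\frac{11}{10}\Lambda<\frac9{10}$ and $\bar m\ge\frac12\delta_j^{15}$, the claim follows.

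Combining (20), (23), (24) and (25), we get

$$\Big\langle\big(u(t-1)-u(t)\big)-\big(u(\tilde t-1)-u(\tilde t)\big),\ \Delta X\Big\rangle\ge\Big(\frac1{20}-Cr\Big)\delta_j^{15}\|\Delta Z\|^2 .$$

The right side is positive for small $r$, because $Z$ is injective. The values $u_n$ of $u$ at the integer times $t=n\le0$ therefore satisfy (9). □
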